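# Online Learning with Unknown Constraints and Untrusted Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for safe online learning fit a model class to the unknown constraint and play actions that the fit declares safe. If the class is wrong, the safety guarantee is void. We show that the model need not be trusted. Our algorithm is safe on all rounds, with high probability, for every Lipschitz constraint. For any model class of finite eluder dimension, and obliviously chosen losses from a class of finite sequential fat-shattering dimension, its regret is the known bound for a trusted model plus additive terms. The bound adapts to an unknown level of misspecification, and each term is necessary up to logarithmic factors. For linear models in dimension $d$ with margin $b\ge 1/d$, the regret remains $\tilde O(d\sqrt T/b)$ when the model is correct. For rich loss classes, distrust can raise the optimal regret from $\sqrt T$ to $T^{3/4}$.

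## 1 Introduction

Many sequential decisions must satisfy a safety constraint on every round, although the constraint is observed only through noisy measurements. Sridharan and Yoo [19] gave a general method for this problem with adversarial losses. They assume that the constraint $f^\star$ belongs to a known class $\mathcal F$, and play actions that are safe for every member of $\mathcal F$ consistent with the data.

The assumption $f^\star\in\mathcal F$ thus provides both fast learning and safety. This is uncomfortable, because a linear model fitted near the initial action is used to certify distant actions where it has never been tested. We ask whether the two roles can be separated: *can an algorithm be safe whether or not its model is right, and still learn at the model's rate when it is?*

A learner that trusts only continuity must approach each new action in small verified steps, and using that action $n$ times costs about $\sqrt n$. Adversarial losses keep changing which action is desirable. A method that makes $S$ switches then pays about $T/S+\sqrt{ST}\ge T^{2/3}$. The candidate actions also come from models that may be wrong, and these are discarded in response to the learner's own measurements.

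**Key Contributions**

- We give an algorithm that is safe for every Lipschitz constraint and satisfies
$$\mathrm{Regret}_T=\tilde O\left(\frac{\sqrt{TEH}}{b}+\frac{\sqrt{TE}}{b^{3/2}}+\inf_{\zeta}\Big\{\zeta T+\frac{\sqrt{TD_\zeta}}{b^{3/2}}\Big\}+\frac{\varepsilon\sqrt E\,T}{b}\right).$$
Here $E$ and $H$ are the eluder dimension and entropy of $\mathcal F$, $D_\zeta$ is the sequential fat-shattering dimension of the losses, $b$ is a margin, and $\varepsilon$ is the unknown distance from $f^\star$ to $\mathcal F$. The first term corresponds to the bound of [19].
- We show that each of the four terms is necessary. In particular, the third cannot be replaced by the sequential Rademacher complexity, which suffices for a trusted model.
- We instantiate the result for linear models, non-convex safe sets and nonparametric losses.
- Unlike [19], we assume an oblivious adversary and no contexts. We prove that dropping either restriction can force linear regret.

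## 2 Related Works

**Safe Learning with a Trusted Model.** Unknown linear constraints were studied in bandits [2] and in online convex optimization, where the $T^{2/3}$ regret of [6] was improved to $\sqrt T$ in [12, 19]. General classes are treated in [19]. All these safety proofs require the model to be correct.

**Safety from Continuity.** Certifying nearby actions with a Lipschitz bound is standard [20, 22]. Fiedler et al. [9] proposed to rest safety on that bound alone and to use a kernel model only for exploration. We adopt this principle. They consider a fixed objective, prove safety, and evaluate performance empirically.

**Using Few Experts.** Optimal regret requires polynomially many switches [1]. Recently, [24] showed that polylogarithmically many distinct experts suffice for near-optimal regret on a finite class. Our Theorem 4.3 is a form of that phenomenon, which we do not claim as new. We prove the version we need, with a prior, adaptive deletions and an explicit surplus per stage. Paying for restarts with negative regret is familiar from [4, 11]. Our reduction from sequential dimension to a prior builds on [3, 17] and on the proper learners of [7, 10].

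**Misspecification and Rare Updates.** Keeping only informative observations at each of several resolutions follows [21]. Rare updates under bounded eluder dimension appear in [13, 23]. The amplification of model error by the square root of the dimension is known for linear bandits [8, 15].

## 3 Setup and Preliminary

A loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is known. Outcomes $y_1,\dots,y_T$ are fixed in advance, and $\ell_t=\ell(\cdot,y_t)$. In round $t$ the learner plays $a_t$, then observes $y_t$ and
$$z_t=f^\star(a_t)+\xi_t .$$
The noise is 1-sub-Gaussian conditionally on everything preceding it. An action $a$ is safe if $f^\star(a)\le0$. Throughout, $T\ge2$ and $\delta\in(0,1/2]$, and $\tilde O$ hides powers of $\log(T/\delta)$.

### 3.1 Routes and Safety

The learner is given an initial action $a_0$ and a family $\Gamma$ of *routes* $\gamma:[0,1]\to\mathcal A$ with $\gamma(1)=a_0$. We call $\gamma(0)$ the *target*. Every loss is 1-Lipschitz along every route. Let $\mathrm{Lip}$ be the set of all $f:\mathcal A\to\mathbb R$ that are 1-Lipschitz along every route and have $f(a_0)\le0$.

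**Definition 3.1.** An algorithm is *$\delta$-safe* if, for every $f^\star\in\mathrm{Lip}$ and every outcome sequence, all its actions are safe with probability at least $1-\delta$.

Fix a margin $b\in(0,1]$. The *accessible* actions and the regret are
$$\mathrm{Acc}(f,\varepsilon)=\{\gamma(0):\gamma\in\Gamma,\ f(\gamma(s))\le\varepsilon-bs\ \text{ for all }s\},$$
$$\mathrm{Regret}_T(\varepsilon)=\sum_t\ell_t(a_t)-\inf_{a\in\mathrm{Acc}(f^\star,\varepsilon)}\sum_t\ell_t(a).$$
If the routes are the segments to $a_0$ and $f^\star$ is convex with $f^\star(a_0)\le-b$, then $\mathrm{Acc}(f^\star,0)$ is the entire safe set.

### 3.2 Sequential Dimension

Fix $\zeta>0$. Set $\dim\emptyset=-1$, and $\dim V\ge0$ for nonempty $V\subseteq\mathcal A$. For $n\ge 0$, say that $\dim V\ge n+1$ if, for some $y$ and $v$, both
$$\{a\in V:\ell(a,y)\le v\}\quad\text{and}\quad\{a\in V:\ell(a,y)\ge v+\zeta\}$$
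have dimension at least $n$. Then $D_\zeta=\dim\mathcal A$ is the sequential fat-shattering dimension. It is finite at all scales exactly when the sequential Rademacher complexity is $o(T)$ [17].

To apply the minimax theorem, we assume that $\mathcal A$ is totally bounded under $\sup_y|\ell(a,y)-\ell(a',y)|$. Its covering numbers do not enter our main bound. A cover of size $N$ and radius $\zeta/3$ gives $D_\zeta\le\log_2N$.

### 3.3 Eluder Dimension

Let $\mathcal F\subseteq[-2,2]^{\mathcal A}$ be the model class, and write $\Delta_{\mathcal G}(a)=\sup_{f,f'\in\mathcal G}|f(a)-f'(a)|$.

Following [18], $a$ is *$u$-independent* of $a_1,\dots,a_n$ if some $f,f'\in\mathcal F$ satisfy $\sum_i(f-f')^2(a_i)\le u^2$ and $|f-f'|(a)>u$. Let $E\ge1$ bound the length of any sequence whose elements are all $u$-independent of their predecessors, for a common $u\ge1/T$.

Let $\bar{\mathcal F}\subseteq\mathcal F$ be a smallest $1/T$-cover in supremum norm, and put
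$$H=1+\log|\bar{\mathcal F}|,\qquad \beta=32\log(|\bar{\mathcal F}|/\delta),\qquad Q=17\beta E\log(4T).$$

**Lemma 3.2.**

1. $\log|\bar{\mathcal F}|\le E\log(4T\sqrt E+1)$.
2. Let $(x_i,f_i,f_i')$, $i\le n\le T$, be triples in $\mathcal A\times\mathcal F\times\mathcal F$ with $\sum_{j<i}(f_i-f_i')^2(x_j)\le8\beta$ for all $i$. Put $w_i=|f_i-f_i'|(x_i)$. Then $\#\{i:w_i>u\}\le(8\beta/u^2+1)E$ for $u\ge1/T$, and $\sum_iw_i^2\le Q$.

## 4 Main Results

### 4.1 Algorithm and Upper Bound

The algorithm has three components. Walkers provide safety without using the model. A prior over rarely changing experts represents the loss class. A team procedure competes with these experts and earns enough surplus to pay for the walkers it uses.

**Walkers.** Let $L=\log(2T^2/\delta)$ and $w(n)=\sqrt{2L/n}$. A walker on a route $\gamma$ starts at position $s=1$. When called, it plays $\gamma(s)$. Suppose it now holds $n$ measurements from this position, with mean $\bar z$. If $\bar z\le-2w(n)$, it moves to $\max\{0,s+\bar z+w(n)\}$ and discards them. A call at position $s$ is *clear* if $f^\star(\gamma(s))\le-bs/2$.

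**Proposition 4.1.** Let $f^\star\in\mathrm{Lip}$, and let any collection of walkers be called in any adaptive order for $T$ rounds. With probability at least $1-\delta$:

1. All their actions are safe.
2. For every walker and every $n$, the positions of the clear calls among its first $n$ calls sum to at most $42\sqrt{Ln/b^3}$.

**A prior over lazy experts.**

**Proposition 4.2.** Let $B\subseteq\mathcal A$ be finite and nonempty. Let $c_1,\dots,c_T$ be independent Bernoulli$(\rho)$ coins, with $0<\rho\le\min\{\zeta,1/(2T)\}$. There are a finitely supported random variable $\omega$, independent of the coins, and maps $A_t=A_t(\omega,c_{<t},y_{<t})\in B$ such that:

1. $A_{t+1}=A_t$ whenever $c_t=0$.
2. For every outcome sequence and every $a^\star\in B$, some event $G$ of probability at least $\rho^{D_\zeta}/2$ satisfies
$$\mathbb E\Big[\sum_t\ell_t(A_t)\,\Big|\,G\Big]\le\sum_t\ell_t(a^\star)+2\zeta T+D_\zeta .$$

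**Teams.** Consider finitely many experts, with a positive prior $p_1$ and losses $g_t(e)\in[0,1]$ fixed in advance. After any round, an outside process that sees the whole history may delete some, but not all, of the remaining experts. For $\eta\le1/16$, define
$$m_t=-\frac1\eta\log\sum_ep_t(e)\exp(-\eta g_t(e)),\qquad p_{t+1}(e)=p_t(e)\exp\big(\eta(m_t-g_t(e))\big).$$
After a deletion, $p_{t+1}$ is conditioned on the survivors.

> **Algorithm 1: Team selection.** Let $k=10^4$. A stage that starts in round $t_0$ uses fresh randomness as follows.
>
> 1. Draw $k$ *anchors* independently from $p_{t_0}$.
> 2. Put $R_{t_0-1}=\emptyset$ and $R_t=\{(e,u):0<u\le\max_{t_0\le r\le t}p_r(e)\}$, and let $|\cdot|$ denote total length. Each of $k$ independent *scouts* draws $U$ uniformly from $(0,24]$. It *arrives* in the first round with $|R_t|\ge U$, and draws $(e,u)$ uniformly from $R_t\setminus R_{t-1}$. It becomes *ready* in the first round, from its arrival on, with $p_t(e)\le2u$.
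> 3. A *strategy* either follows one anchor throughout, or follows one anchor until a specified scout is ready and that scout's expert from then on. Run Hedge with rate $80\eta$ on these $k(k+1)$ strategies. Output the induced distribution $q_t$ on experts.
> 4. The *gain* of a strategy at time $t$ is $\eta\sum_{r=t_0}^{t-1}(m_r-\text{its loss in round }r)$. The stage is *won* when the largest gain is at least $1$, and *lost* when the largest gain is below $-4$. Start a new stage after a win, a loss or a deletion.

Until the weights move substantially, some anchor is likely to keep pace with them. When they do move, some scout is likely to have caught an expert early in its rise. Following that expert then beats exponential weights.

**Theorem 4.3.** Suppose deletions occur after at most $M$ rounds, and let $S$ be the number of stages. With probability at least $1-\delta$, every nonempty set $G$ of experts that are never deleted satisfies
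$$\sum_t\langle q_t,g_t\rangle+\frac S{4\eta}\le\mathbb E_{e\sim p_1}\Big[\sum_tg_t(e)\,\Big|\,G\Big]+\frac{\log\frac1{p_1(G)}+6(M+1+\log\frac1\delta)}\eta+10\eta T .$$

**The full algorithm.** Fix $\zeta\in[1/T,1]$ with $D_\zeta<\infty$, and set
$$J=\lceil\log_2T\rceil,\qquad\rho=\frac{\delta}{2kT^2},\qquad M=J(5E\log(4T)+1),$$
$$\Lambda=\log(4J|\bar{\mathcal F}|)+D_\zeta\log\tfrac1\rho+6\big(M+1+\log\tfrac1\delta\big),\qquad\eta=\min\Big\{\frac1{16},\sqrt{\frac{b^3\Lambda}{LT}}\Big\}.$$

A *level* is a number $\alpha=2^j/T\le b/6$ with $j\ge0$ an integer. There are at most $J$ levels. Each keeps a version space $\mathcal F_\alpha$, initially $\bar{\mathcal F}$, and a set $\mathcal T_\alpha$ of recorded rounds, initially empty. Write $\|\varphi\|_\alpha^2=\sum_{t\in\mathcal T_\alpha}\varphi(a_t)^2$.

For each level $\alpha$ and each $f\in\bar{\mathcal F}$ with $\mathrm{Acc}(f,\alpha)\ne\emptyset$, choose a finite $\zeta$-cover $B_{\alpha,f}\subseteq\mathrm{Acc}(f,\alpha)$ in the loss pseudometric. A *plan* is a triple $P=(\alpha,f,a)$ with $a\in B_{\alpha,f}$. Each plan has its own walker, on a route witnessing $a\in\mathrm{Acc}(f,\alpha)$.

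Apply Proposition 4.2 to each $B_{\alpha,f}$. An *expert* $e=(\alpha,f,\omega,c)$ recommends the plan $(\alpha,f,A_t)$ in round $t$. Its prior weight and loss are
$$p_1(e)=\frac{\Pr(\omega,c)}{2J|\bar{\mathcal F}|},\qquad g_t(e)=\frac12\Big(\ell_t(A_t)+\frac{6\alpha}b\Big).$$
The remaining weight goes to an *idle* expert, which plays $a_0$, has loss $\ell_t(a_0)/2$, and is never deleted.

> **Algorithm 2: Safe learning with an untrusted model.** In round $t$, draw $e_t\sim q_t$ from Algorithm 1. If it is idle, play $a_0$. Otherwise let $\alpha$ be its level and do the following.
>
> 1. Call the walker of the recommended plan. Let $s_t$ be the position played and $a_t$ the action.
> 2. If $\Delta_{\mathcal F_\alpha}(a_t)>\alpha$, add $t$ to $\mathcal T_\alpha$.
> 3. If some $f,f'\in\mathcal F_\alpha$ have $\|f-f'\|_\alpha^2>8\beta$, let $\hat f$ minimize $\sum_{r\in\mathcal T_\alpha}(f(a_r)-z_r)^2$ over $\mathcal F_\alpha$. Keep only those $f\in\mathcal F_\alpha$ with $\|f-\hat f\|_\alpha^2\le\beta$.
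> 4. Let $n_\alpha$ and $n_P$ count the rounds so far of level $\alpha$ and of plan $P$. *Retire* the level, setting $\mathcal F_\alpha=\emptyset$, if the positions played in its rounds sum to more than
> $$\frac{6\alpha n_\alpha}b+\frac2b\sqrt{Qn_\alpha}+42\sum_{P\text{ of level }\alpha}\sqrt{Ln_P/b^3}.\tag{1}$$
> 5. Delete the experts of level $\alpha$ whose model has left $\mathcal F_\alpha$.

**Theorem 4.4.** Algorithm 2 is $\delta$-safe. Suppose $f^\star\in\mathrm{Lip}$ and $\|f-f^\star\|_\infty\le\varepsilon$ for some $f\in\mathcal F$. Then, with probability at least $1-5\delta$,
$$\mathrm{Regret}_T(\varepsilon)=\tilde O\left(\frac{\sqrt{TEH}}b+\frac{\sqrt{T(E+D_\zeta)}}{b^{3/2}}+\zeta T+\frac{\varepsilon\sqrt E\,T}b\right).$$

The algorithm is not given $\varepsilon$. A wrong choice of $\mathcal F$, $E$ or $b$ can affect its regret but not its safety.

### 4.2 Lower Bound

In this subsection the noise is standard normal, $b\le1/4$ and $\delta\le1/32$.

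**Theorem 4.5.** For each row below there is a problem $(\mathcal A,\Gamma,\ell,\mathcal F)$ with the stated properties on which every $\delta$-safe algorithm has the stated expected $\mathrm{Regret}_T(0)$, for some $f^\star\in\mathrm{Lip}$ and some outcome sequence. In (a)–(c), $f^\star\in\mathcal F$. In (b)–(d), $D_{1/T}=O(\log T)$.

| | Parameters | Properties | Expected regret |
|---|---|---|---|
| (a) | $m\le T$, $\zeta\in[1/T,1/4]$ | $\mathcal F$ a singleton, $D_{1/T}=O(m\log T)$, $D_{6\zeta}=O(\log T)$ | $\Omega(\min\{\zeta T,\sqrt{mT/b^3}\})$ |
| (b) | $K\ge2$ | $E\le K$, $H\le1+\log K$ | $\Omega(\min\{T,\sqrt{KT/b^3}\})$ |
| (c) | $d\le b\sqrt T$ | $E,H=O(d\log T)$ | $\Omega(d\sqrt T/b)$ |
| (d) | $d\ge1$, $\varepsilon>0$ | $E,H=O(d\log T)$, $f^\star$ within $\varepsilon$ of $\mathcal F$ | $\Omega(\min\{T,\varepsilon T\sqrt{d/\log T}/b\})$ |

Rows (a) and (b) give the cost of distrust. Rows (c) and (d) adapt standard linear bandit constructions [14, 8, 15].

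**Corollary 4.6.** For $T\ge256$ there is a problem with $b=1/4$ and $\mathcal F=\{f^\star\}$ on which a learner that trusts $\mathcal F$ has expected regret $O(\sqrt{T\log T})$, while every $\delta$-safe learner has worst-case expected regret $\Omega(T^{3/4})$.

## 5 Examples

### 5.1 Linear Constraints

Let $\mathcal A$ be a convex subset of the unit ball of $\mathbb R^d$ containing $a_0=0$, with routes $s\mapsto(1-s)a$. Take $\mathcal F=\{a\mapsto\langle\theta,a\rangle-b:\|\theta\|\le1\}$. The losses are 1-Lipschitz and need not be convex.

**Corollary 5.1.** If $f^\star\in\mathrm{Lip}$ is within $\varepsilon$ of a member of $\mathcal F$, then with probability at least $1-5\delta$ the regret of Algorithm 2 against the best safe action is
$$\tilde O\big(d\sqrt T/b+\sqrt{dT}/b^{3/2}+\varepsilon\sqrt d\,T/b\big).$$

For $\varepsilon=0$ and $b\ge1/d$ this is the rate of [19], now attained by an algorithm that is also safe for every nonlinear constraint in $\mathrm{Lip}$.

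### 5.2 Non-Convex Safe Sets and Large Loss Classes

Let $\mathcal A$ be a subset of the unit ball of $\mathbb R^d$, with 1-Lipschitz losses, and let $\Gamma$ consist of all 1-Lipschitz paths to $a_0$. Suppose $\mathcal F$ is linear in $n$ features, with bounded features and coefficients. The regret against accessible actions is then
$$\tilde O\big(n\sqrt T/b+\sqrt{(n+d)T}/b^{3/2}+\varepsilon\sqrt n\,T/b\big).$$
Here the algorithm finds routes around unsafe regions itself.

For a general loss class with $D_\zeta=O(\zeta^{-p})$, take $b$ constant, $\varepsilon=0$ and $E$ polylogarithmic. Choosing $\zeta=T^{-1/(p+2)}$ gives regret $\tilde O(T^{(p+1)/(p+2)})$. Theorem 4.5(a) shows that this exponent cannot be improved in general.

## 6 Limits of Extension

The safety of Algorithm 2 holds against adaptive adversaries, by Proposition 4.1. No algorithm can extend the regret bound to that setting, or to arbitrary contexts.

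**Proposition 6.1.** Let $b\le1/4$ and $\delta\le1/32$. In each setting below there is a problem with $\mathcal F=\{f^\star\}$ and $D_{1/T}=O(\log T)$ on which every algorithm that is $\delta$-safe in that setting has expected regret at least $T/4$.

1. The outcome $y_t$ may depend on $a_1,\dots,a_{t-1}$.
2. The constraint depends on an observed context $x_t$, and safety is required whenever $f^\star(\cdot,x)\in\mathrm{Lip}$ for all $x$.

## 7 Discussion and Future Work

A model of the constraint can set the learning rate without being responsible for safety. For parametric problems, distrust costs logarithmic factors and at most a factor $b^{-1/2}$. For nonparametric losses, it replaces the sequential Rademacher complexity by a single-scale bound.

Our algorithm enumerates covers and is not computationally efficient, and we have not optimized its constants. It measures $\mathcal F$ at scale $1/T$, which suits finite and parametric model classes. Efficient implementations, sharp rates for nonparametric models, and conditions under which adaptive adversaries can be handled are left open.

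## A Proofs from Section 3: Setup

**Proof of Lemma 3.2.** For part 1, take a maximal sequence whose elements are $1/T$-independent of their predecessors. Its length $n$ is at most $E$. Partition $[-2,2]^n$ into at most $(4T\sqrt E+1)^E$ cubes of side at most $1/(T\sqrt E)$. By maximality, two functions whose values on the sequence lie in the same cube differ by at most $1/T$ everywhere. Choose one function from each occupied cube.

Part 2 is the counting argument of [18]. Open $\lfloor8\beta/u^2\rfloor+1$ buckets and process the indices with $w_i>u$ in order. By pigeonhole, some bucket has $\sum_{j\in\text{bucket}}(f_i-f_i')^2(x_j)\le u^2$. Put $i$ there. Each bucket is a $u$-independent sequence, so it has at most $E$ elements. Finally, since $\beta\ge22$,
$$\sum_iw_i^2\le1+\int_{1/T}^42u\Big(\frac{8\beta}{u^2}+1\Big)E\,du\le1+16\beta E\log(4T)+16E\le Q.\qquad∎$$

## B Proofs from Section 4: Main Results

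### B.1 Proofs of Upper Bounds

**Proof of Proposition 4.1.** A *visit* consists of the calls to one walker between two consecutive moves. Index visits by their first round. Whether a round belongs to a visit is decided before its noise is drawn. The exponential supermartingale inequality therefore bounds by $2\exp(-L)$ the probability that a given visit reaches $n$ samples and their mean has error above $w(n)$. There are at most $T^2$ pairs of a visit and a sample size, so with probability at least $1-\delta$ this never happens. Work on that event.

Let $\mu=-f^\star(\gamma(s))$ at the current position. A step has length at most $-\bar z-w(n)\le\mu$. By the Lipschitz property the next position is safe, which proves part 1.

At a move we have $-\bar z\ge2w(n)$, so
$$\mu\le-\bar z+w(n)\le3(-\bar z-w(n)).$$
The walker thus advances by at least $\mu/3$ or reaches $0$. It moves at the latest when $3w(n)\le\mu$. At a clear position $s>0$, it therefore spends at most $73L/(bs)^2$ calls and then moves to at most $(1-b/6)s$.

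Summing a geometric series, the number of clear calls at positions above $\sigma$ is at most $438L/(b^3\sigma^2)$. The sum of positions in part 2 is at most
$$\int_0^\infty\min\Big\{n,\frac{438L}{b^3\sigma^2}\Big\}\,d\sigma\le42\sqrt{Ln/b^3}.\qquad∎$$

**Proof of Proposition 4.2.** We use a real-valued form of Littlestone's predictor [16]. For nonempty $V\subseteq B$, let $h_V(y)$ be the least $v$ with $\dim\{a\in V:\ell(a,y)\le v\}=\dim V$. Put
$$V_y^-=\{a\in V:\ell(a,y)<h_V(y)\},\qquad V_y^+=\{a\in V:\ell(a,y)\ge h_V(y)+\zeta\}.$$
Both have smaller dimension than $V$. For $V_y^-$ this follows from minimality, and for $V_y^+$ from the definition of $\dim$.

Call $V$ *regular* if some distribution $\pi_V$ on $V$ satisfies
$$\mathbb E_{a\sim\pi_V}\ell(a,y)\le h_V(y)+2\zeta\quad\text{for all }y.$$
Otherwise, since $V$ is finite, the minimax theorem gives a finitely supported $\mu_V$ on $\mathcal Y$ with $\mathbb E_{y\sim\mu_V}[\ell(a,y)-h_V(y)]>2\zeta$ for all $a\in V$. The integrand is at most $1$, so
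$$\Pr_{y\sim\mu_V}(a\in V_y^+)\ge\zeta\quad\text{for all }a\in V.$$
Condition $\mu_V$ on $V_y^+\ne\emptyset$, which preserves this last inequality.

Let $\omega=(\omega_V)_V$ have independent coordinates, drawn from $\pi_V$ for regular $V$ and from $\mu_V$ otherwise. Start with $V=B$, and in round $t$ proceed as follows.

- While $V$ is not regular, replace it by $V^+_{\omega_V}$.
- Output $A_t=\omega_V$.
- If $c_t=1$ and $V^-_{y_t}\ne\emptyset$, replace $V$ by $V^-_{y_t}$.

Each replacement lowers the dimension and leaves $V$ nonempty, so there are at most $D_\zeta$ of them. Part 1 is immediate.

Let $G$ be the event that every replacement in the while loop retains $a^\star$, and that $c_t=1$ exactly when $a^\star\in V^-_{y_t}$. Each requirement involves a variable not consulted before. A requirement that accompanies a replacement holds with conditional probability at least $\rho$. Each of the at most $T$ others holds with conditional probability $1-\rho$. Backward induction gives $\Pr(G)\ge\rho^{D_\zeta}(1-\rho)^T\ge\rho^{D_\zeta}/2$.

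The event $G$ and the sequence of sets are independent of the coordinates $\omega_V$ with $V$ regular. Conditionally on them, the expected loss in round $t$ is at most $\min\{1,h_V(y_t)+2\zeta\}$. On $G$, we have $h_V(y_t)\le\ell_t(a^\star)$ in all but at most $D_\zeta$ rounds. Summing proves part 2. ∎

**Lemma B.1.** Conditionally on the history at its start, a stage of Algorithm 1 is lost with probability at most $1/24$.

*Proof.* A deletion only truncates the stage, so we may assume there is none. Then $p_{t_0},\dots,p_{T+1}$ are deterministic, and each weight changes by a factor of at most $\exp(\eta)$ per round. Following $e$ from time $r$ to time $r'$ adds $\log(p_{r'}(e)/p_r(e))$ to the gain.

Over the surviving experts, define the set of upcrossings
$$Z_t=\{(e,u):p_r(e)\le u\le p_{r'}(e)/12\ \text{ for some }t_0\le r\le r'\le t\}\subseteq R_t .$$
We have $Z_{t_0}=\emptyset$. A point of $Z_{t+1}\setminus Z_t$ satisfies $p_t(e)<12u\le p_{t+1}(e)$. Hence $12|Z_t|$ grows by at most $\exp(\eta)-1\le1/8$ per round.

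Let $\tau$ be the first time with $12|Z_t|\ge1/8$, or $T+1$ if there is none. For any times $t_0\le r(e)\le r'(e)\le\tau$,
$$\sum_e\big(p_{r'(e)}(e)-12p_{r(e)}(e)\big)_+\le12|Z_\tau|\le\tfrac14 .\tag{2}$$
Taking $r(e)=t_0$ gives $|R_\tau|\le12+\frac14<24$. It also gives, for every set $X$ of experts and every $r\in[t_0,\tau]$,
$$p_r(X)\ge\tfrac12\ \Longrightarrow\ p_{t_0}(X)\ge\tfrac1{48}.\tag{3}$$

*The stage is unlikely to be lost by time $\tau$.* Let $X$ consist of the experts with $p_r(e)\ge p_{t_0}(e)/48$ for all $r\in[t_0,\tau]$. For $e\notin X$, choose $r(e)$ violating this inequality and $r'(e)=\tau$. Then (2) gives $p_\tau(X^c)\le\frac14+\frac{12}{48}=\frac12$. By (3), some anchor lies in $X$ except with probability $\exp(-k/48)$. Its gain stays at least $-\log48>-4$ through time $\tau$. This settles the case $\tau=T+1$.

*If $\tau\le T$, the stage is likely to be won by time $\tau$.* Each scout draws a point of $Z_\tau$ with probability $|Z_\tau|/24\ge1/2304$. Except with probability $\exp(-k/2304)$, one of them does. Fix such a scout, with point $(e,u)$ and witnesses $r\le r'$.

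The scout arrives by time $r'$, because $u\le p_{r'}(e)$. If it arrives at $t_0$, it is ready by time $r$. If it arrives at $t>t_0$, then $p_t(e)\le\exp(\eta)p_{t-1}(e)\le2u$, so it is ready at once. In both cases it is ready at a time $r_1\le r'$, and
$$p_{r'}(e)/p_{r_1}(e)\ge12u/(2u)=6.$$

The set $X'=\{e':p_{r_1}(e')\ge p_{t_0}(e')/2\}$ has $p_{r_1}(X')\ge1/2$. The anchors are independent of the scouts, so by (3) some anchor lies in $X'$ except with probability $\exp(-k/48)$. The strategy formed by this anchor and this scout has gain at least $\log\frac12+\log6>1$ at time $r'$.

The total failure probability is at most $2\exp(-k/48)+\exp(-k/2304)<1/24$. ∎

**Proof of Theorem 4.3.** Let $W_n$ count the lost stages among the first $n$. By Lemma B.1, $\exp(W_n-n/12)$ is a supermartingale. So $W_S\le S/12+\log(1/\delta)$ with probability at least $1-\delta$.

At most $M+1$ stages are neither won nor lost. The largest gain at the end of a stage is at least $1$ if it is won, and at least $-4-\eta\ge-5$ in every case. These gains therefore sum to at least
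$$S-6(W_S+M+1)\ge S/2-6\big(M+1+\log\tfrac1\delta\big).$$

Hedge with rate $\theta$ on $N$ strategies has regret at most $(\log N)/\theta+\theta n/8$ after $n$ rounds [5, Theorem 2.2]. Since $\log(k(k+1))<20$, its regret in a stage of length $n$ is at most $1/(4\eta)+10\eta n$. Summing over stages,
$$\sum_t\langle q_t,g_t\rangle\le\sum_tm_t-\frac S{4\eta}+\frac{6(M+1+\log\frac1\delta)}\eta+10\eta T.$$

Deletions only increase the weights of survivors. Hence
$$1\ge\sum_{e\in G}p_1(e)\exp\Big(\eta\sum_t(m_t-g_t(e))\Big).$$
Jensen's inequality gives $\sum_tm_t\le\mathbb E[\sum_tg_t(e)\mid G]+\eta^{-1}\log(1/p_1(G))$. ∎

**Lemma B.2.** On every run of Algorithm 2, each level satisfies $|\mathcal T_\alpha|\le9\beta E/\alpha^2$. The widths $\Delta_t=\Delta_{\mathcal F_\alpha}(a_t)$, evaluated at step 2, sum to at most $\alpha n+\sqrt{Qn}$ over its first $n$ rounds. Deletions occur after at most $M$ rounds.

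*Proof.* The squared diameter of $\mathcal F_\alpha$ in $\|\cdot\|_\alpha$ is at most $8\beta$ at the start of each round, and at most $4\beta$ just after an update in step 3.

Apply Lemma 3.2 to the recorded rounds, with pairs that attain the widths. This bounds $|\mathcal T_\alpha|$ and gives $\sum_{t\in\mathcal T_\alpha}\Delta_t^2\le Q$. Unrecorded rounds have width at most $\alpha$, so Cauchy–Schwarz gives the second claim.

For each update, assign the pair that triggered it to all rounds recorded since the previous update. That pair was in $\mathcal F_\alpha$ throughout those rounds, so Lemma 3.2 applies to this assignment too. Over those rounds, the pair's squared distance rose from at most $4\beta$ to more than $8\beta$. A level therefore has at most $Q/(4\beta)\le5E\log(4T)$ updates. It is retired at most once. ∎

**Lemma B.3.** Suppose $f^\circ\in\bar{\mathcal F}$ satisfies $\|f^\circ-f^\star\|_\infty\le\varepsilon'$, and let $\alpha\ge12\sqrt E\varepsilon'$ be a level. Outside the failure event of Proposition 4.1 and a further event of probability $\delta$, we have $f^\circ\in\mathcal F_\alpha$ at all times.

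*Proof.* Whether a round is recorded is decided before its noise is drawn. Apply the exponential supermartingale inequality with parameter $1/4$, and take a union bound over $\bar{\mathcal F}$. With probability at least $1-\delta$, at all times and for all $\varphi=f-f^\circ$ with $f\in\bar{\mathcal F}$,
$$\sum_{t\in\mathcal T_\alpha}\xi_t\varphi(a_t)\le\tfrac18\|\varphi\|_\alpha^2+\tfrac\beta8 .$$
We show by induction that neither step 3 nor step 4 removes $f^\circ$.

In step 3, put $\varphi=\hat f-f^\circ$. Optimality of $\hat f$ gives
$$\|\varphi\|_\alpha^2\le2\sum_{t\in\mathcal T_\alpha}\varphi(a_t)(z_t-f^\circ(a_t))\le\tfrac12\|\varphi\|_\alpha^2+4\varepsilon'^2|\mathcal T_\alpha|+\tfrac\beta4,$$
where we used $2|\varphi|\varepsilon'\le\varphi^2/4+4\varepsilon'^2$. Lemma B.2 gives $\varepsilon'^2|\mathcal T_\alpha|\le\beta/16$. Hence $\|\varphi\|_\alpha^2\le\beta$, and $f^\circ$ is kept.

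For step 4, consider a round of level $\alpha$ whose plan has model $f$. Deletions end the stage, so $f\in\mathcal F_\alpha$ in that round. Therefore
$$f^\star(a_t)\le f(a_t)+\Delta_t+\varepsilon'\le-bs_t+2\alpha+\Delta_t .$$
If the call is not clear, this forces $s_t\le(4\alpha+2\Delta_t)/b$. By Lemma B.2, such calls contribute at most the first two terms of (1). By Proposition 4.1, clear calls contribute at most the third. The level is not retired. ∎

**Proof of Theorem 4.4.** Every action is $a_0$ or is played by a walker, so safety follows from Proposition 4.1.

*Choice of level.* Let $\varepsilon'=\varepsilon+1/T$, and choose $f^\circ\in\bar{\mathcal F}$ within $\varepsilon'$ of $f^\star$. Let $\alpha^\star$ be the least number $2^j/T$ that is at least $12\sqrt E\varepsilon'$. Then $\alpha^\star\le24\sqrt E\varepsilon'$.

By Lemma 3.2, $\Lambda=\tilde O(E+D_\zeta)$ when $E\le T$. If $E>T$, $\alpha^\star>b/6$ or $\eta=1/16$, the claim follows from $\mathrm{Regret}_T\le T$. Exclude these cases and the vacuous case $\mathrm{Acc}(f^\star,\varepsilon)=\emptyset$.

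We have $\mathrm{Acc}(f^\star,\varepsilon)\subseteq\mathrm{Acc}(f^\circ,\alpha^\star)$. So the best $a^\star\in B_{\alpha^\star,f^\circ}$ has cumulative loss at most $\zeta T$ above the benchmark. Let $G$ be the set of experts $(\alpha^\star,f^\circ,\omega,c)$ given by Proposition 4.2 for $a^\star$. Then $p_1(G)\ge\rho^{D_\zeta}/(4J|\bar{\mathcal F}|)$, and by Lemma B.3 no member of $G$ is deleted. Theorem 4.3 and the Azuma–Hoeffding inequality give
$$2\sum_tg_t(e_t)\le\sum_t\ell_t(a^\star)+2\zeta T+D_\zeta+\frac{6\alpha^\star T}b-\frac S{2\eta}+\frac{2\Lambda}\eta+20\eta T+\sqrt{2T\log\tfrac1\delta}.\tag{4}$$

*Few plans are used.* For $r\le t$, the ratio $p_r(e)/p_1(e)$ does not depend on the coordinates $c_t,\dots,c_T$ of $e$. The same holds for the running maxima that define $R_t$, and for their increments. An anchor or scout drawn in round $t$ therefore has independent Bernoulli$(\rho)$ coins $c_t,\dots,c_T$, conditionally on the past.

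There are at most $2kT$ draws. With probability at least $1-2kT^2\rho=1-\delta$, no drawn expert changes its plan after being drawn. At most $2kS$ distinct plans are then played.

*The surplus pays for the walkers.* In a non-idle round of level $\alpha$, the Lipschitz property of the loss gives
$$\ell_t(a_t)\le2g_t(e_t)+s_t-6\alpha/b.$$
In an idle round, $\ell_t(a_t)=2g_t(e_t)$. Because of the retirement rule, the positions of every level sum to at most the final value of (1) plus one. Summing over levels and using Cauchy–Schwarz,
$$\sum_t\ell_t(a_t)\le2\sum_tg_t(e_t)+\frac2b\sqrt{QJT}+J+42\sqrt{2kSLT/b^3}.\tag{5}$$
The last term is at most
$$6000\sqrt{SLT/b^3}\le\frac S{2\eta}+\frac{6000^2\,\eta LT}{2b^3}.$$
When (4) and (5) are combined, the terms in $S$ cancel. Substituting $\eta$ and using $D_\zeta\le\Lambda$,
$$\mathrm{Regret}_T(\varepsilon)\le3\zeta T+\frac{144\sqrt E(\varepsilon T+1)}b+\frac2b\sqrt{QJT}+J+O\Big(\sqrt{\Lambda LT/b^3}\Big).$$
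Since $Q=\tilde O(EH)$, this is the claim. We used five events, each failing with probability at most $\delta$: those of Proposition 4.1, Lemma B.3, Theorem 4.3, the Azuma–Hoeffding inequality, and the coins. ∎

### B.2 Proofs of Lower Bounds

All constructions use a *star*. Its actions are pairs $(i,s)$ with $s\in[0,1]$, all points $(i,1)$ are identified with $a_0$, and the routes are the rays. A play *touches* ray $i$ if it equals $(i,s)$ with $s<1$. In each construction some accessible tip has zero loss, so the regret equals the learner's loss.

**Lemma B.4.** Let $\sigma\in(0,1/4]$ and let $I$ be a set of rays. Suppose $f\in\mathrm{Lip}$ equals $-bs$ on $I\times[\sigma,1]$. Fix an outcome sequence and a $\delta$-safe algorithm. Under $f$, the probability of entering $I\times[0,\sigma)$ after fewer than
$$n_\sigma=\frac{2^{-13}}{b^3\sigma^2}$$
earlier plays touching $I$ is at most $1/8$.

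*Proof.* Put $q=\lfloor1/(2b)\rfloor\ge1/(4b)$ and $\sigma_j=\sigma(1-b)^{-j}$, so that $\sigma_q\le2\sigma$. For $0\le j<q$, let $f_j$ equal $\sigma_j-s$ on $I\times[0,\sigma_{j+1})$ and $f$ elsewhere. The pieces agree at $\sigma_{j+1}$, so $f_j\in\mathrm{Lip}$. It is positive on $I\times[0,\sigma_j)$, and within $2b\sigma$ of $f$ on the window $W_j=I\times[\sigma_j,\sigma_{j+1})$.

Let $\nu=2^{-10}/(b\sigma)^2$. Let $X_j$ be the event that the algorithm enters $I\times[0,\sigma_j)$ after at most $\nu$ plays in $W_j$. Under $f_j$, it has probability at most $\delta$.

Stop the interaction, before feedback, at the first play that enters $I\times[0,\sigma_j)$ or makes the count in $W_j$ exceed $\nu$. The stopped transcript determines $X_j$. Its laws under $f$ and $f_j$ have KL divergence at most $\nu(2b\sigma)^2/2=2^{-9}$. Pinsker's inequality gives $\Pr_f(X_j)\le\delta+1/32\le1/16$.

Since $n_\sigma\le q\nu/2$, the event in the lemma implies at least $q/2$ of the events $X_j$. Markov's inequality finishes the proof. ∎

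**Proof of Theorem 4.5.**

*(a)* Index the rays by $i\in[8T]^m$, and let $f^\star(i,s)=-bs$. Outcomes are pairs $(j,x)\in[m]\times[8T]$, with
$$\ell((i,s),(j,x))=s+(\zeta-s)_+\mathbf 1\{i_j\ne x\}.$$
A grid on every ray gives $D_{1/T}=O(m\log T)$. A grid on one ray gives $D_{6\zeta}=O(\log T)$.

Draw $x_1,\dots,x_m$ independently and uniformly from $[8T]$. Phase $j$ has $n=\lfloor T/m\rfloor$ rounds with outcome $(j,x_j)$, and leftover rounds repeat the last outcome. The tip of ray $(x_1,\dots,x_m)$ has zero loss.

Let $\sigma=\min\{\zeta,(2^{13}b^3n)^{-1/2}\}$, so that $n_\sigma\ge n$, and let $I_j=\{i:i_j=x_j\}$. Plays before phase $j$ are independent of $x_j$, so they touch $I_j$ with probability at most $1/8$. By Lemma B.4, with probability at least $3/4$ the learner avoids $I_j\times[0,\sigma)$ throughout phase $j$. It then pays at least $\sigma$ in each round of the phase. The expected regret is at least $\frac34mn\sigma\ge\frac38\sigma T$, and some fixed sequence attains this.

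In (b)–(d), the loss is $\ell(i,s)=s$ in every round.

*(b)* Take $K$ rays and $\sigma=\min\{1/4,\sqrt{K/(2^{16}b^3T)}\}$, so that $n_\sigma\ge8T/K$. Let
$$f_0(i,s)=\max\{-bs,(1-b)\sigma-s\}.$$
Let $f_j$ equal $-bs$ on ray $j$ and $f_0$ elsewhere, and let $\mathcal F=\{f_1,\dots,f_K\}$. Two members that differ on ray $i$ differ by exactly $f_0(i,s)+bs$ along it. An independent sequence thus has at most one point per ray, so $E\le K$.

Under $f_0$, some ray $j$ is touched at most $T/K$ times in expectation. By Markov's inequality and Lemma B.4, the learner enters $\{j\}\times[0,\sigma)$ with probability at most $1/4$. The same holds under $f_j$, which agrees with $f_0$ outside that set. Under $f_j$, every safe action outside that set has loss at least $(1-b)\sigma$. The expected regret is at least $(3/4-\delta)(1-b)\sigma T$.

For (c) and (d), observe that if the constraint equals $-bs+(1-s)h$ on a ray, with $0\le h\le b$, then safe points of that ray have $s\ge h/(2b)$. We also use the following bound from [18]: a linear class in dimension $d$, with parameters and features of norm at most $R\ge1$, has $E=O(d\log(RT))$. Adding a fixed function to the class does not change $E$.

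*(c)* Index the rays by $i\in\{0,1\}^d$. Let $\mathcal F$ consist of
$$f_\theta(i,s)=-bs+(1-s)\|i-\theta\|_1/\sqrt T,\qquad\theta\in\{0,1\}^d.$$
Flipping one coordinate of $\theta$ changes the law of the transcript by at most $1/2$ in KL divergence, hence by at most $1/2$ in total variation. For uniform $\theta$, the ray $i_t$ played in round $t$ thus has $\mathbb E\|i_t-\theta\|_1\ge d/4$, where $a_0$ is assigned to an arbitrary ray. Allowing for the probability $\delta$ of an unsafe play, each round has expected loss at least $(1/4-\delta)d/(2b\sqrt T)$.

*(d)* Take $8T$ rays. Normalized random sign vectors and a union bound give unit vectors $u_i\in\mathbb R^d$ with $|\langle u_i,u_j\rangle|\le\kappa=C\sqrt{(\log T)/d}$ for $i\ne j$, where $C$ is an absolute constant. Let $h=\min\{b,\varepsilon/\kappa\}$ and
$$\mathcal F=\{(i,s)\mapsto-bs+(1-s)h(1-\langle\theta,u_i\rangle):\|\theta\|\le1\}.$$
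Under the constraint $-bs+(1-s)h$, some ray $j$ is touched with probability at most $1/8$. The same holds under
$$f^\star(i,s)=-bs+(1-s)h\,\mathbf 1\{i\ne j\},$$
which is within $\varepsilon$ of the member with $\theta=u_j$. The expected regret is at least $(7/8-\delta)Th/(2b)$. ∎

**Proof of Corollary 4.6.** Use construction (a) with $\zeta=T^{-1/4}$ and $m=\lceil\sqrt T\rceil$, which gives the lower bound. A learner that trusts $\mathcal F$ can run Hedge on the $(8T)^m$ tips, whose losses lie in $[0,\zeta]$. Its expected regret is $O(\zeta\sqrt{Tm\log T})=O(\sqrt{T\log T})$. The sequential Rademacher complexity is of the same order: the term $s$ contributes $O(\sqrt T)$, and the finite-class maximal inequality bounds the other term by $O(\zeta\sqrt{Tm\log T})$. ∎

## C Proofs from Section 5: Examples

**Proof of Corollary 5.1.** Volumetric covers and the eluder bound quoted above give $E,H,D_{1/T}=O(d\log T)$. Let $f\in\mathcal F$ be within $\varepsilon$ of $f^\star$. If $f^\star(a)\le0$, then
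$$f^\star((1-s)a)\le(1-s)f(a)-bs+\varepsilon\le2\varepsilon-bs.$$
Every safe action thus lies in $\mathrm{Acc}(f^\star,2\varepsilon)$. Apply Theorem 4.4 with $2\varepsilon$ and $\zeta=1/T$. ∎

## D Proofs from Section 6: Limits of Extension

**Proof of Proposition 6.1.** Use a star with $f^\star(i,s)=-bs$. Replacing $f^\star$ by $\max\{-bs,1/2-s\}$ on one ray keeps it in $\mathrm{Lip}$ and makes the positions $s<1/2$ of that ray unsafe.

For part 1, take $T+1$ rays. The loss is $1$ on rays touched in earlier rounds and $s$ on the others. Some ray is never touched, and its tip has zero loss. Modifying ray $i$ does not change the law of the interaction up to and including the choice of the first play that touches it. That play therefore has $s<1/2$ with probability at most $\delta$. The expected number of rounds with loss below $1/2$ is at most $\delta(T+1)$, so the expected regret is at least $(T-\delta(T+1))/2\ge T/4$.

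For part 2, take one ray, the loss $s$, and contexts $x_t=t$, with $f^\star$ the same in every context. Modifying the constraint only in context $t$ does not change the law of $a_t$. Hence $a_t$ has loss below $1/2$ with probability at most $\delta$, and the expected regret is at least $(1-\delta)T/2$. ∎
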